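# A Short Convergence Proof for Recursive Sparse Identification of Multivariate ARMAX Systems with Colored Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fu and Zhao introduced a recursive algorithm for sparse identification of multivariate ARMAX systems, together with a theorem on its parameter convergence and set convergence under non-persistent excitation. Their proof imports a theorem on noise estimation and a weighted martingale estimate, and then analyzes a penalized criterion. This paper gives a short proof that needs none of these steps. First, one inequality for least squares with a predictable bias is derived from the minimizing property of the estimates. Used twice, it bounds the errors of both the noise estimates and the parameter estimates. Second, sparsity recovery is read off from a scalar threshold test. The only probabilistic result quoted is Chow's martingale convergence theorem. Finally, an example shows that a sign in the printed lower bound on the over-parameterization order has to be corrected. The theorem is proved for every order allowed by the corrected bound.

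## 1 Introduction

Many dynamic models have few nonzero coefficients, and locating them is as important as estimating their values. The standard tools are the LASSO [15] and the adaptive LASSO [18]. Their classical theory assumes that the normalized Gram matrix of the regressors converges, which may fail when the data come from a feedback loop.

For non-stationary data, Lai and Wei [10] proved that least squares (LS) is strongly consistent once the smallest eigenvalue of the Gram matrix dominates the logarithm of the largest. Under a stronger condition, support recovery by weighted $L_1$ regularization was obtained in [17] and extended to colored noise in [5]. For martingale difference noise, Wang and Zhu [16] recovered the support under the Lai–Wei condition itself, by thresholding the LS estimate. Colored noise is harder because part of the regressor must be estimated. The classical analyses of extended LS use a stochastic Lyapunov recursion and a positive real condition [2, 11, 12], and over-parameterization serves to enforce that condition [2].

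Fu and Zhao [4] combine over-parameterized noise estimation with alternating minimization. They assert a convergence rate and finite-time support recovery under the Lai–Wei condition (Theorems 1 and 2 of [4]). Their argument quotes the noise bound [2, Theorem 4.7] and a martingale estimate of Lai–Wei type. It then unrolls a recursion for the error, makes two comparisons of the penalized cost, and concludes by contradiction along a subsequence.

This paper proves these theorems directly. Its contributions are as follows.

- First, both quoted results are replaced by one inequality, Lemma 1, which is proved in full. No Lyapunov recursion or passivity lemma is needed. The sparse stage is then handled by two observations: thresholding does not increase magnitudes, and it returns zero exactly when one scalar inequality holds.
- Second, the admissible over-parameterization orders are clarified. As printed, the bound in [4, Lemma 3] holds for every positive integer. We show that the theorem is false under that literal reading, and we prove it under a condition implied by the sign-corrected bound.

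Several ingredients are borrowed. The first step of Lemma 1 is the "be-the-leader" inequality of online learning ([9], [1, Lemma 3.1]). The determinant bound and the use of Chow's theorem follow [10]. Truncating $C^{-1}(z)$ is the over-parameterization device of [2], and small-gain arguments for adaptive algorithms appear, for example, in [14]. The final threshold comparison is close to those in [16, 18]. What this paper adds is the way these ideas are combined in Lemma 1, its double use, and the example.

Section 2 recalls the algorithm. Sections 3 and 4 give the convergence results, and Section 5 gives the example, on which no proof depends. Detailed proofs are in the Appendix.

**Notations:** $\|\cdot\|$ is the Euclidean or Frobenius norm. For a matrix polynomial $H(z)$, $\|H\|_\infty$ is the maximum over $|z|=1$ of its largest singular value. $X(s,t)$ is an entry of the matrix $X$, and $\mathcal A(X)$ is the index set of its zero entries. A sum $\sum$ without limits runs over $k=1,\dots,N$. Constants in $O(\cdot)$ may depend on the sample path.

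## 2 The Recursive Identification Algorithm

Let $y_k,w_k\in\mathbb R^n$ and $u_k\in\mathbb R^l$ satisfy
$$A(z)y_{k+1}=B(z)u_k+C(z)w_{k+1},\qquad k\ge0, \tag{1}$$
where $z$ is the backward shift, $p,q,r\ge1$, and
$$A(z)=I+\sum_{i=1}^pA_iz^i,\qquad B(z)=\sum_{i=1}^qB_iz^{i-1},\qquad C(z)=I+\sum_{i=1}^rC_iz^i .$$
All signals vanish at times $k\le0$. With
$$\Theta=[-A_1,\dots,-A_p,B_1,\dots,B_q,C_1,\dots,C_r]^\top,$$
$$\varphi_k^0=[y_k^\top,\dots,y_{k-p+1}^\top,u_k^\top,\dots,u_{k-q+1}^\top,w_k^\top,\dots,w_{k-r+1}^\top]^\top,$$
system (1) becomes
$$y_{k+1}=\Theta^\top\varphi_k^0+w_{k+1}. \tag{2}$$

Fix $\mu>0$, positive numbers $\lambda_N$, and an integer $m\ge0$. Let $\varphi_k$ be $\varphi_k^0$ with each $w_j$ replaced by the estimate $\widehat w_j$ defined below. Let $\psi_k$ be formed like $\varphi_k$, with the orders $\bar p=p+m$, $\bar q=q+m$, $\bar r=r+m$. Put
$$\overline P_{N+1}=\Big(\mu I+\sum\psi_k\psi_k^\top\Big)^{-1},\qquad P_{N+1}=\Big(\mu I+\sum\varphi_k\varphi_k^\top\Big)^{-1}.$$
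Write $\lambda_{\max}(N)$ and $\lambda_{\min}(N)$ for the extreme eigenvalues of $P_{N+1}^{-1}$, and set
$$\varepsilon_N=\sqrt{\frac{\log\lambda_{\max}(N)}{\lambda_{\min}(N)}},\qquad L_N=\log\big(2+\lambda_{\max}(N)\big). \tag{3}$$

**Algorithm 1** ([4]). Start from $\alpha_0=0$ and $\Theta_0=\Xi_0=\Xi_{-1}=0$. For $N\ge0$, perform the following steps.

*Step 1 (noise estimate).*
$$\alpha_{N+1}=\alpha_N+\overline P_{N+1}\psi_N(y_{N+1}^\top-\psi_N^\top\alpha_N),\qquad \widehat w_{N+1}=y_{N+1}-\alpha_{N+1}^\top\psi_N .$$

*Step 2 (parameter estimate).*
$$\Theta_{N+1}=\Theta_N+P_{N+1}\varphi_N(y_{N+1}^\top-\varphi_N^\top\Theta_N)+\mu P_{N+1}(\Xi_N-\Xi_{N-1}).$$

*Step 3 (sparse estimate).* For each $(s,t)$, with $\theta=\Theta_{N+1}(s,t)$,
$$\Xi_{N+1}(s,t)=\operatorname{sgn}(\theta)\max\Big\{|\theta|-\frac{\lambda_N}{\mu(|\theta|+\varepsilon_N)},\,0\Big\}. \tag{4}$$

The output $S_{N+1}$ equals $\Theta_{N+1}$ with the entries in $\mathcal A(\Xi_{N+1})$ set to zero.

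Multiplying the recursions in Steps 1 and 2 by $\overline P_{N+1}^{-1}$ and $P_{N+1}^{-1}$, respectively, and telescoping gives
$$\alpha_{N+1}=\overline P_{N+1}\sum\psi_ky_{k+1}^\top,\qquad \Theta_{N+1}=\Theta^{\rm LS}_{N+1}+\mu P_{N+1}\Xi_N, \tag{5}$$
where $\Theta^{\rm LS}_{N+1}=P_{N+1}\sum\varphi_ky_{k+1}^\top$.

**Remark 1.** If $\lambda_{\max}(N)\le1$, the matrix $\Xi_{N+1}$ may be assigned arbitrarily. Under the excitation conditions below this concerns finitely many $N$. Nonzero initial values of (1), known at time $1$, are also harmless: they alter finitely many terms of the sums estimated below.

## 3 Convergence under Conditions on $\{\varphi_k\}$

Let $\{\mathcal F_k\}$ be a filtration to which $y_k$ and $w_k$ are adapted. The assumptions are those of [4].

**Assumption 1.** $\mathbb E[w_{k+1}|\mathcal F_k]=0$ for $k\ge1$, and $\sup_k\mathbb E[\|w_{k+1}\|^\beta|\mathcal F_k]<\infty$ a.s. for some $\beta>2$.

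**Assumption 2.** The sequence $\{\varphi_k\}$ is adapted to $\{\mathcal F_k\}$.

**Assumption 3.** $\det C(z)$ has no zero in $|z|\le1$.

We call $m$ *admissible* if some matrix polynomial $\Gamma(z)$ of degree at most $m$, with $\Gamma(0)=I$, satisfies
$$\rho:=\|I-\Gamma C\|_\infty<1. \tag{6}$$

**Remark 2.** By Assumption 3, $C^{-1}(z)=\sum_{i\ge0}D_iz^i$ with $\|D_i\|\le K\tau^i$ for some $K>0$ and $\tau\in(0,1)$. For $\Gamma(z)=\sum_{i=0}^mD_iz^i$ we get $\rho\le\|C\|_\infty K\tau^{m+1}/(1-\tau)$. Hence $m$ is admissible whenever
$$m>\frac{\log\big[\|C\|_\infty^{-1}K^{-1}(1-\tau)\big]}{\log\tau}-1. \tag{7}$$
This is the bound of [4, Lemma 3], except that the denominator is printed there as $|\log\tau|$. Since $\|C\|_\infty\ge1$ and $K\ge1$, the numerator is negative, so the printed bound imposes no restriction on a positive integer $m$. We regard this as a misprint for (7). Section 5 shows that a correction is necessary.

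The following lemma carries all of the stochastic analysis.

**Lemma 1.** Let Assumption 1 hold. Suppose that
$$y_{k+1}=M^\top x_k+g_k+w_{k+1},\qquad k\ge1,$$
where $M$ is a constant matrix and the vectors $x_k,g_k$ are $\mathcal F_k$-measurable. Define
$$R_N=\mu I+\sum x_kx_k^\top,\qquad M_N=R_N^{-1}\sum x_ky_{k+1}^\top,\qquad \eta_k=y_{k+1}-M_k^\top x_k-w_{k+1}.$$
Then for every $\delta\in(0,1)$, almost surely,
$$\|R_N^{1/2}(M_N-M)\|^2+(1-\delta)\sum\|\eta_k\|^2\le(1+\delta)\sum\|g_k\|^2+O\big(\log(2+\lambda_{\max}\{R_N\})\big). \tag{8}$$

Thus the gain from the bias $g$ to the residual error $\eta$ is asymptotically at most one. In Step 1 the bias is itself a filtered copy of the residual error, with gain $\rho<1$. This yields the noise bound.

**Lemma 2.** Let Assumptions 1–3 hold and let $m$ be admissible. Then $e_k=\widehat w_k-w_k$ satisfies
$$E_N:=\sum\|e_{k+1}\|^2=O(L_N)\quad\text{a.s.} \tag{9}$$

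Both lemmas are proved in the Appendix.

### 3.1 Parameter Convergence

**Assumption 4.** $\lambda_{\min}(N)\to\infty$ and $\varepsilon_N\to0$ a.s.

**Assumption 5.** $\lambda_N=O(\varepsilon_N)$ and $\varepsilon_N^2=o(\lambda_N)$ a.s.

**Theorem 1.** Let Assumptions 1–4 hold and let $m$ be admissible. Then
$$\|\Theta_{N+1}-\Theta\|=O(\varepsilon_N)\quad\text{a.s.} \tag{10}$$

*Proof.* A second use of Lemma 1 gives this rate for $\Theta^{\rm LS}_{N+1}$, and the remaining term in (5) is of smaller order. See the Appendix for details. ∎

Assumption 5, which is imposed in [4, Theorem 1], is not needed here.

### 3.2 Set Convergence

**Theorem 2.** Let Assumptions 1–5 hold and let $m$ be admissible. Then, almost surely, $\|\Xi_{N+1}-\Theta\|=O(\varepsilon_N)$ and there is a finite $N_0(\omega)$ such that
$$\mathcal A(\Xi_{N+1})=\mathcal A(\Theta),\qquad N\ge N_0(\omega). \tag{11}$$

*Proof.* Insert (10) into (4), one entry at a time. See the Appendix for details. ∎

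For $N\ge N_0$, the matrix $S_{N+1}$ agrees with $\Theta_{N+1}$ on the support of $\Theta$ and vanishes elsewhere. This gives the following.

**Corollary 1.** Theorem 2 holds with $S_{N+1}$ in place of $\Xi_{N+1}$.

## 4 Convergence under Conditions on $\{\varphi_k^0\}$

The excitation condition can also be placed on the true regressors. Let $\lambda^0_{\max}(N)$ and $\lambda^0_{\min}(N)$ be the extreme eigenvalues of $\mu I+\sum\varphi_k^0\varphi_k^{0\top}$, and define $\varepsilon_N^0$ from them as in (3).

**Assumption 6.** $\lambda^0_{\min}(N)\to\infty$ and $\varepsilon^0_N\to0$ a.s.

The next statement covers Theorems 3 and 4 and Corollary 2 of [4].

**Theorem 3.** Theorems 1 and 2 and Corollary 1 remain true with Assumption 6 in place of Assumption 4 and with the rate $O(\varepsilon_N^0)$.

*Proof.* Lemma 2 requires no excitation, so $\sum\|\varphi_k-\varphi_k^0\|^2\le rE_N=O(L_N)$. By the triangle inequality, uniformly over unit vectors $b$,
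$$\Big(\mu+\sum(b^\top\varphi_k)^2\Big)^{1/2}=\Big(\mu+\sum(b^\top\varphi^0_k)^2\Big)^{1/2}+O(\sqrt{L_N}).$$
Maximizing over $b$ shows that $\lambda_{\max}(N)\to\infty$ and $\lambda_{\max}(N)/\lambda^0_{\max}(N)\to1$. Hence $L_N=o(\lambda^0_{\min}(N))$, and minimizing over $b$ gives $\lambda_{\min}(N)/\lambda^0_{\min}(N)\to1$. So Assumption 4 holds and $\varepsilon_N/\varepsilon_N^0\to1$. ∎

## 5 An Example on the Over-parameterization Order

This section only justifies the correction in Remark 2. Failures of extended LS and of related correlation methods are known [6, 13]. We give an explicit instance for Algorithm 1 with $m=1$, an order that the printed bound always allows.

*Example.* Take $n=l=p=q=m=1$, $r=12$, and
$$y_{k+1}=2u_k+c(z^3)w_{k+1},\qquad c(z)=\big(1+\tfrac34z\big)^4=1+3z+\cdots. \tag{12}$$
Assumption 3 holds. For every sufficiently large $\mu$, we construct a noise and an input satisfying Assumptions 1, 2 and 4 such that, whatever $\{\lambda_N\}$ is, $\Theta_N\not\to\Theta$ on every sample path.

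*Reduction.* Let $w_k=0$ unless $3\mid k$, and let $u_k=0$ unless $3\mid k+1$. Then $y_k=0$ unless $3\mid k$. The same holds for $\widehat w_k$, by induction. Indeed, the regressors belonging to the three residues of $k$ modulo $3$ occupy disjoint coordinates. The LS problem therefore splits into three problems, two of which have zero responses.

Write $\bar w_t=w_{3t}$, $\bar y_t=y_{3t}$, $\bar u_t=u_{3t-1}$ and $\zeta_t=\widehat w_{3t}$. In both $\psi_{3t-1}$ and $\varphi_{3t-1}$, the active coordinates are $x_t=[\bar u_t,\zeta_{t-1},\dots,\zeta_{t-4}]^\top$. So $\alpha$ and $\Theta^{\rm LS}$ have the same nontrivial part $\theta_t\in\mathbb R^5$, whose first entry estimates $B_1=2$. With $Q_t=(\mu I+\sum_{j<t}x_jx_j^\top)^{-1}$,
$$\zeta_t=\frac{\bar y_t-\theta_t^\top x_t}{1+x_t^\top Q_tx_t},\qquad \theta_{t+1}=\theta_t+Q_tx_t\zeta_t,\qquad Q_{t+1}=Q_t-\frac{Q_tx_tx_t^\top Q_t}{1+x_t^\top Q_tx_t}. \tag{13}$$

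*Construction.* Set $\bar u_1=\sqrt\mu$, and let all other inputs and noises vanish for $t\le5$. Then $\zeta_2=\dots=\zeta_5=0$, $\theta_6=\theta^*:=[1,0,0,0,0]^\top$, and $Q_6\le I/\mu$.

Divide the times $t\ge6$ into blocks of length $12$. In each block, let $\bar w$ be an independent fair sign $\sigma$ at the first step and zero afterwards. Identify a signal on a block with a polynomial of degree at most $11$, and use the inner product of coefficient vectors. The polynomial $v=1+z+z^6-z^7$ satisfies
$$\langle c,v\rangle=\langle v,v\rangle=4,\qquad \langle z^iv,v\rangle=0\quad(1\le i\le4). \tag{14}$$

We choose the inputs so that $\zeta=\sigma v$ on each block. At the first step take $\bar u=0$, which gives $x=0$ and $\zeta=\sigma$. The other eleven equations are smooth in the eleven remaining inputs and in the state $(\theta,Q)$ at the start of the block. At $Q=0$ they read
$$(2-\theta(1))\,\bar u=\sigma\Big(v-c+\sum_{i=1}^4\theta(i+1)z^iv\Big). \tag{15}$$
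By the implicit function theorem, they have a smooth solution on a closed ball $U$ about $(\theta^*,0)$, and $U$ does not depend on $\mu$. These inputs depend only on $(\theta,Q)$ and on the sign already drawn, so Assumptions 1 and 2 hold.

*Verification.* At $Q=0$, (14) and (15) give $\langle\bar u,v\rangle=0$, so the sum of $x_t\zeta_t$ over the block vanishes. On $U$ this sum is therefore $O(\|Q\|)$. Since $Q_t=Q+O(\|Q\|^2)$ within the block, (13) shows that the block changes $\theta$ by $O(\|Q\|^2)$.

At $(\theta^*,0)$ we have $\bar u=\sigma(v-c)$ and $\bar y=\sigma(2v-c)$. The block then contributes to the three parts of $\sum\varphi_k\varphi_k^\top$ the Gram matrices of
$$\{v-c,zv,\dots,z^4v\},\qquad\{2v-c,v,zv,z^2v,z^3v\},\qquad\{v,zv,z^2v,z^3v\}.$$
Each family is linearly independent, because $\deg c=4$ and $\deg z^iv=7+i$. After shrinking $U$, every block that starts in $U$ thus adds at least $\kappa I$ to the Gram matrix, for a fixed $\kappa>0$.

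After $j$ such blocks, $Q\le I/(\mu+\kappa j)$, and $\theta$ has moved by at most $O\big(\sum_{i\ge0}(\mu+\kappa i)^{-2}\big)=O(1/\mu)$. By induction, for large $\mu$ every block starts in $U$, and $\theta_t=\theta^*+O(1/\mu)$ for all $t\ge6$.

Both $\lambda_{\min}(N)$ and $\lambda_{\max}(N)$ are then of order $N$, so Assumption 4 holds. The sequence $\Theta^{\rm LS}_N$ is bounded, so the derivation of (20) in the Appendix gives $\Theta_N-\Theta^{\rm LS}_N\to0$. The estimate of $B_1=2$ therefore stays near $1$. ∎

## 6 Conclusion

The parameter convergence and set convergence results of [4] follow from one LS inequality and an entrywise threshold test, with the same rates and excitation conditions. The noise bound is proved along the way for every admissible order, which includes all orders satisfying (7). The estimates are pathwise. A finite-sample version of Lemma 1 would be a natural route to probability bounds for the recovery time.

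## Appendix

We use Chow's theorem ([3], [7, Theorem 2.17]): if $\{X_k,\mathcal F_k\}$ is a real martingale difference sequence and $1\le\nu\le2$, then $\sum_{k\ge1}X_{k+1}$ converges a.s. on the event $\{\sum_{k\ge1}\mathbb E[|X_{k+1}|^\nu|\mathcal F_k]<\infty\}$. The following consequence is standard.

**Lemma 3.** Let $1<\nu\le2$, and let $f_k,\xi_k$ be adapted vectors with $\mathbb E[\xi_{k+1}|\mathcal F_k]=0$ and $\sup_k\mathbb E[\|\xi_{k+1}\|^\nu|\mathcal F_k]<\infty$ a.s. Then for every $\delta>0$,
$$\Big|\sum f_k^\top\xi_{k+1}\Big|\le\delta\sum\|f_k\|^\nu+O(1)\quad\text{a.s.}$$

*Proof.* We may assume that the conditional moments are bounded by a constant $j$: multiply $\xi_{k+1}$ by the indicator of $\{\mathbb E[\|\xi_{k+1}\|^\nu|\mathcal F_k]\le j\}$, and let $j\to\infty$ at the end. Put $T_k=1+\sum_{i\le k}\|f_i\|^\nu$. Then
$$\sum_{k\ge1}\frac{\|f_k\|^\nu}{T_k^\nu}\le\int_1^\infty x^{-\nu}\,dx<\infty,$$
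so $\sum_{k\ge1}f_k^\top\xi_{k+1}/T_k$ converges a.s. by Chow's theorem. Summation by parts shows that $\sum f_k^\top\xi_{k+1}$ is $o(T_N)$ if $T_N\to\infty$ (Kronecker's lemma), and is bounded otherwise. ∎

### Proof of Lemma 1

Write $V_N=\|R_N^{1/2}(M_N-M)\|^2$ and $\Lambda_N=\log(2+\lambda_{\max}\{R_N\})$. The matrix $M_N$ minimizes the quadratic function
$$J_N(X)=\mu\|X\|^2+\sum\|y_{k+1}-X^\top x_k\|^2,$$
and $J_N(M)=J_N(M_N)+V_N$. Since $M_{k-1}$ minimizes $J_{k-1}$,
$$J_k(M_k)=J_{k-1}(M_k)+\|w_{k+1}+\eta_k\|^2\ge J_{k-1}(M_{k-1})+\|w_{k+1}+\eta_k\|^2 .$$
Summing over $k$, with $J_0(M_0)=0$, gives
$$V_N+\sum\|w_{k+1}+\eta_k\|^2\le J_N(M)=\mu\|M\|^2+\sum\|w_{k+1}+g_k\|^2 .$$
Cancel $\sum\|w_{k+1}\|^2$ to obtain
$$V_N+\sum\|\eta_k\|^2\le\mu\|M\|^2+\sum\|g_k\|^2+2\sum(g_k-\eta_k)^\top w_{k+1}. \tag{16}$$

It remains to bound the last sum. We have $g_k-\eta_k=(M_k-M)^\top x_k$. The response $y_{k+1}$ enters $M_k^\top x_k$ only through the term $a_ky_{k+1}$, where $a_k=x_k^\top R_k^{-1}x_k$. As $y_{k+1}-w_{k+1}$ is $\mathcal F_k$-measurable,
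$$g_k-\eta_k=f_k+a_kw_{k+1}\qquad\text{with $f_k$ $\mathcal F_k$-measurable.} \tag{17}$$

Since $1-a_k=\det R_{k-1}/\det R_k$, we have $0\le a_k<1$ and
$$\sum a_k\le-\sum\log(1-a_k)=\log\frac{\det R_N}{\det R_0}=O(\Lambda_N).$$
Apply Lemma 3 with weights $a_k$, with $\xi_{k+1}=\|w_{k+1}\|^2-\mathbb E[\|w_{k+1}\|^2|\mathcal F_k]$, and with $\nu=\min\{\beta/2,2\}$. Because $a_k^\nu\le a_k$ and $\mathbb E[\|w_{k+1}\|^2|\mathcal F_k]$ is a.s. bounded, this gives
$$\sum a_k\|w_{k+1}\|^2=O(\Lambda_N). \tag{18}$$

By (17), $\|f_k\|^2\le3(\|g_k\|^2+\|\eta_k\|^2+a_k\|w_{k+1}\|^2)$. Lemma 3 with $\nu=2$ and (18) now yield
$$2\sum f_k^\top w_{k+1}\le\frac\delta3\sum\|f_k\|^2+O(1)\le\delta\sum\big(\|g_k\|^2+\|\eta_k\|^2\big)+O(\Lambda_N). \tag{19}$$
Substituting (17)–(19) into (16) proves (8). ∎

### Proof of Lemma 2

Take $\Gamma$ as in (6) and put $H=I-\Gamma C$, so that $H(0)=0$. Apply $\Gamma(z)$ to (1) and use $w=\widehat w-e$:
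$$y_{k+1}=\big[(I-\Gamma A)y_{k+1}+\Gamma Bu_k-H\widehat w_{k+1}\big]+He_{k+1}+w_{k+1}.$$
As $\deg\Gamma\le m$, the bracket equals $M^\top\psi_k$ for a constant matrix $M$. Every block of $\psi_k$ is a block of some $\varphi_j$ with $j\le k$. Hence $\psi_k$ is $\mathcal F_k$-measurable and $\sum\|\psi_k\|^2=O(\lambda_{\max}(N))$.

The bias $g_k=H(z)e_{k+1}$ is $\mathcal F_k$-measurable because $H(0)=0$. Note that $e_j=0$ for $j\le1$, since $\widehat w_1=y_1=w_1$. Parseval's identity, applied to the sequence $e$ truncated after time $N+1$, gives $\sum\|g_k\|^2\le\rho^2E_N$.

Apply Lemma 1 with $x_k=\psi_k$. By (5), $M_k=\alpha_{k+1}$, so $\eta_k=e_{k+1}$. Thus
$$(1-\delta)E_N\le(1+\delta)\rho^2E_N+O(L_N).$$
Choosing $\delta$ with $(1+\delta)\rho^2<1-\delta$ proves (9). ∎

### Proof of Theorem 1

By (2), Lemma 1 applies with $x_k=\varphi_k$, $M=\Theta$ and $g_k=\Theta^\top(\varphi_k^0-\varphi_k)$. Lemma 2 gives $\sum\|g_k\|^2\le r\|\Theta\|^2E_N=O(L_N)$. Therefore
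$$\lambda_{\min}(N)\,\|\Theta^{\rm LS}_{N+1}-\Theta\|^2=O(L_N),$$
that is, $\|\Theta^{\rm LS}_{N+1}-\Theta\|=O(\varepsilon_N)$. In particular, $\Theta_N^{\rm LS}$ is bounded.

By (4), $\|\Xi_N\|\le\|\Theta_N\|$. Once $\lambda_{\min}(N)\ge2\mu$, (5) gives $\|\Theta_{N+1}\|\le\frac12\|\Theta_N\|+O(1)$. So $\Theta_N$ is bounded, and (5) then gives
$$\|\Theta_{N+1}-\Theta^{\rm LS}_{N+1}\|\le\frac{\mu\|\Theta_N\|}{\lambda_{\min}(N)}=O\Big(\frac1{\lambda_{\min}(N)}\Big). \tag{20}$$
The right side is $o(\varepsilon_N)$, which proves (10). ∎

### Proof of Theorem 2

Fix a sample path on which (10) and Assumptions 4 and 5 hold. Fix $(s,t)$ and write $\theta=\Theta_{N+1}(s,t)$. By (4),
$$\Xi_{N+1}(s,t)=0\iff\mu|\theta|\,(|\theta|+\varepsilon_N)\le\lambda_N. \tag{21}$$

If $\Theta(s,t)=0$, then $\mu|\theta|(|\theta|+\varepsilon_N)=O(\varepsilon_N^2)=o(\lambda_N)$. So $\Xi_{N+1}(s,t)=0$ for all large $N$.

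If $\Theta(s,t)\ne0$, then $\mu|\theta|(|\theta|+\varepsilon_N)\to\mu\Theta(s,t)^2>0$, while $\lambda_N\to0$. So $\Xi_{N+1}(s,t)\ne0$ for all large $N$, and
$$|\Xi_{N+1}(s,t)-\Theta(s,t)|\le|\theta-\Theta(s,t)|+\frac{\lambda_N}{\mu|\theta|}=O(\varepsilon_N).$$
There are finitely many entries, so both assertions follow. ∎
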